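\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tri}{tri}

\begin{document}
\title{Golden Rules For Pruning Nonnegative Sums Of ReLUs:\\ From One Neuron To Many}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pruning algorithms often replace the error of the pruned network by a quadratic form in the removed weights. Gao, Liu, Wang and Oh derived such an objective from rate distortion theory, as one of two ``golden rules'', and showed that it selects an optimal mask for a single ReLU neuron. We ask how much of this guarantee survives for $n$ neurons with $d$ inputs.

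We study bias-free one-hidden-layer networks with nonnegative output weights and independent centered Gaussian inputs, whose hidden weights are pruned without retraining. We prove that the worst-case ratio between the error of the selected mask and that of the best mask is $\exp(h^{1+o(1)})$ as $h=\min\{\log n,\sqrt d\}\to\infty$. In particular, there are networks on which a mask obeying both rules loses a factor $e^{c\sqrt d}$, while no network in this class, however wide, loses more than $e^{O(\sqrt d\log d)}$. We also show that, in the worst case, no other positive semidefinite importance matrix approximates the errors of all masks within a factor $e^{c\sqrt d}$.
\end{abstract}

\section{Introduction}

A pruning algorithm must compare a huge number of masks, so it usually works with a simple model of the error. Since \cite{obd,obs}, a standard choice has been the second-order Taylor expansion. Pruning is not an infinitesimal perturbation, however. A mask that minimizes the expansion may do so through cancellations that the real network does not share.

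Gao, Liu, Wang and Oh \cite{gao} gave a global guarantee. From the optimal compressor of a linear model they extracted two golden rules, stated in terms of a \emph{weight importance matrix} $I_w$. They showed that pruning by these rules is optimal for the model $\mathrm{ReLU}(w^Tx)$ with independent centered Gaussian inputs. The hidden layer of this model has one neuron. How far can the guarantee be extended when the layer has many?

We answer this question for bias-free networks with nonnegative output weights, keeping the input distribution and the notion of pruning of \cite{gao}. Our contribution has two sides. We construct networks with $d$ inputs on which the golden rules lose a factor $e^{c\sqrt d}$. We also prove that this is close to the worst possible: for every mask, the quadratic objective and the true error agree within a factor $\min\{(2n)^{C},(2d)^{C\sqrt d}\}$. This bound does not require the weights to be random, the neurons to be separated, or the pruned weights to be small. The two sides match up to logarithmic factors in the exponent. We do not close that gap.

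The remaining sections are arranged as follows.
\begin{itemize}
\item Section~\ref{sec:related} discusses earlier work.
\item Section~\ref{sec:setup} recalls the golden rules and defines their price.
\item Section~\ref{sec:bounds} states the lower bound and the nearly matching guarantee.
\item Section~\ref{sec:other} treats other importance matrices, signed output weights and quantization.
\item The appendices prove the three theorems.
\end{itemize}

\section{Related work on second-order pruning}\label{sec:related}

Second-order pruning goes back to Optimal Brain Damage and Optimal Brain Surgeon \cite{obd,obs}. Minimizing the full quadratic form over masks, without updating the other weights, is the selection problem of Yu et al.\ \cite{cbs}. They give heuristics for it. We ask how good its exact solution is.

The reliability of local loss models has been examined experimentally \cite{laurent}. Zhang \cite{zhang} reports a quadratic score that reverses the true order of masks in a language model. He also constructs smooth losses with the same derivatives along a segment and opposite orders at two candidates. Those losses are not required to come from a network. Positive results include local convergence of an iterative second-order method \cite{wu} and an analysis of magnitude pruning in wide random networks \cite{koyuncu}.

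The closest work in technique is by Zhou, Ge and Jin \cite{zgj}, on learning positive two-layer networks. They observe that the loss can be cubic in the displacement of the neurons, split the residual into a linearized part and a remainder, and bound the loss from below with test functions. We use all three ideas. Their estimates are local, and depend on the number, norms and separation of the teacher neurons.

Beyond the single neuron of \cite{gao}, we know of no earlier bounds on the worst-case ratio studied here.

\section{Golden rules for one-hidden-layer networks}\label{sec:setup}

Throughout, $\sigma(t)=\max\{t,0\}$, and $c,C$ are positive absolute constants that may change from line to line. We write $|\cdot|$ for the Euclidean norm. For functions of the input $X$, the norm $\|\cdot\|$ and inner product are those of $L^2$.

\subsection{Review of the golden rules}

For a regression model $f_w$, the importance matrix is $I_w=\E[\nabla_wf_w(X)\nabla_wf_w(X)^T]$. The golden rules ask that the compressed weights $\hat w$ satisfy
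\begin{enumerate}
\item $\hat w^TI_w(w-\hat w)=0$;
\item $\hat w$ minimizes $Q=(w-\hat w)^TI_w(w-\hat w)$ over the allowed compressors.
\end{enumerate}
The true distortion is $D=\|f_w-f_{\hat w}\|^2$.

Let $f_w(x)=\sigma(w^Tx)$ and $X\sim\mathcal N(0,I_d)$, and let $\alpha$ be the angle between $w$ and $\hat w$. The arc-cosine kernel formula \cite{cho} gives
\[
2Q=|w-\hat w|^2,\qquad 2D=|w-\hat w|^2-\tfrac2\pi|w||\hat w|(\sin\alpha-\alpha\cos\alpha).
\]
Under pruning $|\hat w|=|w|\cos\alpha$, and both quantities increase with $\alpha\in[0,\pi/2]$. This recovers the optimality of golden-rule pruning \cite[Corollary 1]{gao}.

{\bf Remark.} Theorem 4 of \cite{gao} asserts optimality for every class of compressors, which is too strong. Take $|w|=1$ and the class $\{0,v\}$, where $|v|=1.01$ and $v$ is at angle $\pi/3$ from $w$. Then $0$ obeys both rules and has $2D=1$, while $v$ has $2D<0.8$. We do not use that theorem.

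\subsection{The price of the golden rules}

A \emph{positive network} is $f_w(x)=\sum_{i=1}^na_i\sigma(w_i^Tx)$, with $w_i\in\R^d$ and fixed $a_i\ge0$. The input is $X\sim\mathcal N(0,\Sigma_X)$, with $\Sigma_X$ diagonal and positive definite. Rescaling neurons and coordinates commutes with pruning and preserves $Q$ and $D$. So we take $a_i=1$ and $\Sigma_X=I_d$.

A mask $S\subseteq[n]\times[d]$ sets the weights it contains to zero. Put $S_i=\{j:(i,j)\in S\}$ and $\delta_i=w_i-\hat w_i$. Then $Q(S)=\|L\|^2$ and $D(S)=\|G\|^2$, where
\[
L(x)=\sum_i\I\{w_i^Tx>0\}\,\delta_i^Tx,\qquad G=f_w-f_{\hat w}.
\]

\begin{definition}
The price $\Pi(n,d)$ is the least $P$ with the following property. For every positive network with at most $n$ neurons and at most $d$ inputs, and every $s$, each minimizer $S^*$ of $Q$ among masks of size $s$ satisfies $D(S^*)\le P\min_{|S|=s}D(S)$.
\end{definition}

With several neurons, the first rule is no longer automatic. Our upper bound does not need it, and our main lower bound holds even when it is imposed.

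The analysis concerns the remainder $R=L-G=\sum_iR_i$. Almost everywhere,
\begin{equation}\label{eq:R}
R_i(x)=|\hat w_i^Tx|\,\I\{(w_i^Tx)(\hat w_i^Tx)<0\}\ \le\ |\delta_i^Tx|\,\I\{|w_i^Tx|\le|\delta_i^Tx|\}.
\end{equation}
Neurons with $\delta_i=0$ contribute nothing and will be ignored. For the others put
\[
u_i=w_i/|w_i|,\qquad\theta_i=|\delta_i|/|w_i|,\qquad m_i=|w_i|\theta_i^2,\qquad M=\textstyle\sum_im_i.
\]
For unit vectors let $\dist(u,u')=\min\{|u-u'|,|u+u'|\}$.

\begin{lemma}\label{lem:basic}
(a) $M\le C\min\{\|L\|,\|G\|\}$.\\
(b) $\langle R_i,R_k\rangle\le Cm_im_k/(\dist(u_i,u_k)+\theta_i+\theta_k)$.\\
(c) If $\theta_i\le1/2$, then $\|R_i\|^2\ge c|w_i|^2\theta_i^3$.
\end{lemma}

\noindent\emph{Proof.} (a) Since $\delta_i\perp\hat w_i$, we have $\sqrt{2\pi}\,\E L=M$ and $\sqrt{2\pi}\,\E G=\sum_i(|w_i|-|\hat w_i|)\ge M/2$.

(b) Adding unused inputs if necessary, project $X$ onto a four-dimensional space containing $w_i,\delta_i,w_k,\delta_k$. Write the projection as $r\omega$ with $\omega$ uniform on $S^3$. By \eqref{eq:R}, $R_i\le r|w_i|\theta_i\,\I\{|u_i^T\omega|\le\theta_i\}$. Every two-dimensional marginal of $\omega$ is uniform on the unit disk. So both indicators equal one with probability at most $C\theta_i\theta_k/\max\{\dist(u_i,u_k),\theta_i,\theta_k\}$.

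(c) Polar coordinates give $\|R_i\|^2=\frac2\pi|\hat w_i|^2\int_0^{\arcsin\theta_i}\sin^2t\,dt$. \hfill$\square$

\begin{example}\label{ex:copies}
Take $n$ copies of the neuron $\sigma(x_1+\dots+x_n)$, and $s=n$. Here $Q=\frac12|\sum_i\delta_i|^2$ is minimized by every mask that prunes each input once. Deleting one neuron is such a mask and has $D=Q=n/2$. Pruning input $i$ from neuron $i$, for all $i$, is another. For this mask each $R_i$ has conditional mean at least $c$ on the event $|\sum_jX_j|\le1$, whose probability is at least $c/\sqrt n$. Hence $\|R\|^2\ge cn^{3/2}$ for $n\ge2$, and $\Pi(n,n)\ge c\sqrt n$.
\end{example}

\section{Lower bound and achievability for the price}\label{sec:bounds}

\subsection{Lower bound}

Example~\ref{ex:copies} relies on a tie, and its loss is polynomial in the dimension. Without relying on ties, the loss can be far larger.

\begin{theorem}\label{thm:lower}
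For every sufficiently large integer $N$ there are a positive network, with at most $CN^2$ inputs and at most $\exp(CN\log^2N)$ neurons, and a size $s$, such that every minimizer $S^*$ of $Q$ among masks of size $s$ satisfies
\[
D(S^*)\ \ge\ e^{N/3}\min_{|S|=s}D(S)\ >\ 0.
\]
At least one of these minimizers also satisfies the first golden rule.
\end{theorem}

The construction, given in Appendix~\ref{app:lower}, works as follows.
\begin{itemize}
\item Pruning a small weight from a very large neuron changes $L$ and $G$ by almost the same function. We use such neurons to cancel the linearized error of one ordinary neuron. Its remainder is untouched.
\item An input weight $b$ of the ordinary neuron allows a constant fraction of its error to be cancelled at frequencies near $1/b$. With about $N$ weights per octave, only a fraction $e^{-cN}$ remains.
\item It suffices to cover $O(N)$ octaves, which takes $O(N^2)$ inputs.
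\end{itemize}
The geometric spacing and this balance are borrowed from Newman's rational approximation of $|t|$ \cite{newman}.

\subsection{Achievability}

\begin{theorem}\label{thm:upper}
For every positive network with $n$ neurons and $d$ inputs, and every mask $S$,
\[
\Gamma^{-1}D(S)\le Q(S)\le\Gamma D(S),\qquad \Gamma=\min\{(2n)^C,\ (2d)^{C\sqrt d}\}.
\]
Hence a minimizer of $Q$ over any family of masks has distortion at most $\Gamma^2$ times the least distortion in that family.
\end{theorem}

It suffices to bound $\|R\|$ by a multiple of $\min\{\|L\|,\|G\|\}$. Appendix~\ref{app:dim} does this in terms of $d$. Pruning moves each weight toward zero, so a test function that decreases in every $|w_{ij}|$ sees no cancellation between neurons. We build test functions with this property for all coordinates up to a given scale. Each coordinate comparable to that scale costs a factor $d^{O(1)}$. We skip the ranges of scales that hold more than about $\sqrt d$ coordinates. There are $O(\sqrt d)$ such ranges, and each skip also costs $d^{O(1)}$. Appendix~\ref{app:width} proves the bound in terms of $n$ by restricting the network to a random line.

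\begin{corollary}
Let $h=\min\{\log n,\sqrt d\}$ be sufficiently large. Then
\[
\exp(ch/\log^2h)\le\Pi(n,d)\le\exp(Ch\log h).
\]
For large $d$ and large $n$, respectively,
\[
e^{c\sqrt d}\le\sup_n\Pi(n,d)\le e^{C\sqrt d\log d},\qquad c\sqrt n\le\sup_d\Pi(n,d)\le n^C.
\]
\end{corollary}

The upper bounds follow from Theorem~\ref{thm:upper}. The lower bounds follow from Theorem~\ref{thm:lower} with $N=\lfloor ch/\log^2h\rfloor$, from the same theorem with $N=\lfloor c\sqrt d\rfloor$, and from Example~\ref{ex:copies}.

\section{Other objectives and other compressors}\label{sec:other}

One might hope to improve Theorem~\ref{thm:upper} by damping $I_w$, averaging it along a path, or fitting a matrix to measured errors. In the worst case over networks with $d$ inputs, no matrix gains more than a factor $O(\log d)$ in the exponent.

\begin{theorem}\label{thm:any}
For every sufficiently large $N$ there is a positive network, with at most $CN^2$ inputs and at most $\exp(CN\log^2N)$ neurons, with the following property. If a matrix $H\succeq0$ satisfies
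\[
D(S)\le(w-\hat w)^TH(w-\hat w)\le\Gamma D(S)
\]
for all masks $S$, then $\Gamma\ge e^{N/3}$.
\end{theorem}

The matrix may depend on the network in any way. The proof is in Appendix~\ref{app:lower}. Finally, three natural variants admit no finite price, even with two inputs.

{\bf Signed output weights.} Let $w_1=w_2=w_3=(1,1)$, $a=(1,1,-1)$ and $s=4$. Prune the first entry of $w_1$, the second entry of $w_2$, and all of $w_3$. Then $I_w(w-\hat w)=0$, so both rules hold. The output changes from $\sigma(x_1+x_2)$ to $\sigma(x_1)+\sigma(x_2)$, although deleting $w_2$ and $w_3$ is lossless.

{\bf Quantization.} Let $w_1=w_2=(1,0)$ and allow two centroids. The choice $\hat w_1=(1,1)$, $\hat w_2=(1,-1)$ has $I_w(w-\hat w)=0$ and $D>0$, although $\hat w=w$ is allowed.

{\bf The diagonal objective.} The experiments in \cite{gao} keep only the diagonal of the importance matrix. Take the neurons $(1,\epsilon)$, $(1,\epsilon)$, $(1,-\epsilon-\epsilon^2)$ and $s=2$. Every diagonal entry of $I_w$ is $1/2$, so the two entries $\epsilon$ are pruned. The odd part of $G$ is then $\epsilon x_2$, and $D\ge\epsilon^2$. Pruning the small entries of the last two neurons instead gives $\|L\|,\|R\|=O(\epsilon^{3/2})$, and so $D=O(\epsilon^3)$.

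\section{Conclusion}

For positive networks with independent centered Gaussian inputs, golden-rule pruning has a guarantee that does not depend on the width. The best such guarantee is $\exp(d^{1/2+o(1)})$. Our examples use weights of very different magnitudes, and say nothing about typical trained networks. The logarithmic gap remains open, as does the effect of updating the surviving weights.

\appendix

\section{Proofs of the lower bounds}\label{app:lower}

An \emph{atom} is a function $\psi(x)=x_j\I\{v^Tx>0\}$ with $v\ne0$ and $v_j=0$. Consider the neuron $\lambda v+\gamma e_j$, and prune its \emph{small weight} $\gamma$. By dominated convergence, its contributions to $L$ and to $G$ both tend to $\gamma\psi$ in $L^2$ as $\lambda\to\infty$.

Fix a large absolute integer $C_0$, and set
\[
J=10N^2,\qquad b_j=e^{-j/(2N)},\qquad\theta=e^{-5N/2},\qquad\eta=\theta^{3/2}e^{-N/4}.
\]
The input is $x=(t,z_1,z_2,y,\zeta)$, with $y\in\R^J$ and $\zeta\in\R^{C_0J}$. The \emph{main neuron} $w_0$ is given by
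\[
w_0^Tx=Y+\theta z_1+\theta z_2,\qquad Y=t+\sum_{j=1}^Jb_jy_j.
\]
Note that $1\le|w_0|\le C\sqrt N$. Pruning its $z_1$-weight contributes
\[
L_0=\theta z_1\I\{w_0^Tx>0\}\ \text{ to }L,\qquad G_0=\sigma(w_0^Tx)-\sigma(Y+\theta z_2)\ \text{ to }G.
\]

\begin{lemma}\label{lem:atoms}
For large $N$, each of $L_0$ and $G_0$ is within distance $\eta$ of a linear combination of at most $\exp(CN\log^2N)$ atoms.
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:atoms}}

For $a\in[0,\theta]$ let $F_a=z_1\I\{Y+\theta z_2+az_1>0\}$. Then $L_0=\theta F_\theta$, $G_0=\int_0^\theta F_a\,da$, and $F_0$ is an atom.

Take Fourier transforms in $t$, with $\hat F=\int Fe^{-i\omega t}dt$. By Plancherel, $\|F\|^2\le\E\int|\hat F|^2d\omega$, where $\E$ is over the other inputs. Put $\kappa=|\zeta|^2/(C_0J)$ and
\[
\Xi=e^{i\omega\theta z_2}\,\frac{e^{i\omega az_1}-1}{i\omega},\qquad A_j=e^{i\omega b_jy_j},\qquad B_j=i\omega b_jy_j\,e^{-\kappa\omega^2b_j^2/2}.
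\]
The transform of $F_a-F_0$ is $z_1\Xi\prod_jA_j$. It telescopes as $T_0+\sum_{k=1}^JT_k$, where
\[
T_0=z_1\Xi\prod_j(A_j-B_j),\qquad T_k=z_1\Xi\,B_k\prod_{j<k}A_j\prod_{j>k}(A_j-B_j).
\]
We use two standard chi-square bounds: $\E\kappa^{-p}\le2^p$ for integers $0\le p\le C_0J/4$, and $\Pr(|\kappa-1|>0.1)\le2e^{-cC_0J}$.

{\bf The term $T_0$ is small.} Let $\tau=\log\omega^2$. Given $\kappa$, the factors $A_j-B_j$ are independent, and Gaussian integration gives
\[
\E\big[|A_j-B_j|^2\mid\kappa\big]=1+g(\tau-j/N),\qquad g(\log r)=re^{-\kappa r}-2re^{-(1+\kappa)r/2}.
\]
Suppose $|\kappa-1|\le0.1$. Then $g$ has total variation at most $C$, so the product of these expectations is at most
\[
\exp\Big(\sum_jg(\tau-j/N)\Big)\le C\exp\Big(N\int_{\tau-10N}^\tau g\Big).
\]
The integral of $g$ over any interval is at most $1/\kappa<1.2$. Its integral over $\R$ is $1/\kappa-4/(1+\kappa)<-0.79$, and $|g(u)|\le Ce^{-|u|}$. Hence the product is at most $Ce^{1.2N}$ for all $\tau$, and at most $Ce^{-0.7N}$ for $N\le\tau\le9N$.

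For any $\kappa$, the product is at most $(1+1/\kappa)^J$. By Cauchy--Schwarz, the event $|\kappa-1|>0.1$ contributes at most $e^{-J}$ to its mean if $C_0$ is large. Since $\E|z_1\Xi|^2\le C\min\{\theta^2,\omega^{-2}\}$, splitting at $|\omega|=e^{N/2}$ and $|\omega|=e^{9N/2}$ gives
\[
\E\int|T_0|^2d\omega\le C\theta e^{-0.7N}+Ce^{1.2N}\big(\theta^2e^{N/2}+e^{-9N/2}\big)\le C\theta e^{-0.7N}.
\]

{\bf The other terms are almost mixtures of atoms.} We use the triangle wave, as in M.~Riesz's proof of Bernstein's inequality. Let $\tri$ be the $4$-periodic function equal to $u$ on $[-1,1]$ and to $2-u$ on $[1,3]$. Then $|\tri(u)|\le|u|$, and the absolute values of its sine coefficients sum to $1$.

Let $\Omega=J^3$. The term $T_k$ contains the linear factor $\omega z_1$ (in $z_1B_k$) and the linear factors $\omega y_j$ (in $B_j$, $j>k$). Replace each such factor $u$ by $(\Omega/b_k)\tri(b_ku/\Omega)$, and call the result $\tilde T_k$.

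Each factor $e^{-\kappa\omega^2b_j^2/2}$ is the mean of $e^{i\omega v^T\zeta}$ over a Gaussian vector $v$. Expanding the sine series therefore gives
\[
\tilde T_k=y_k\,\Xi\int e^{i\omega v^Tx}\,d\nu_k(v).
\]
Here $\nu_k$ is a real signed measure on vectors whose $t$-entry and $y_k$-entry vanish. Its total variation is at most
\[
\Omega\prod_{l\ge1}\big(1+\Omega e^{-l/(2N)}\big)\le\exp(CN\log^2N).
\]
Thus $\tilde T_k$ is the transform of
\[
\int y_k\big[\I\{t+v^Tx+\theta z_2+az_1>0\}-\I\{t+v^Tx+\theta z_2>0\}\big]\,d\nu_k(v),
\]
which is a signed mixture of atoms.

To bound $T_k-\tilde T_k$, let $U=1+|z_1|+|y|$ and $V=U(1+\kappa^{-1/2})$. Then $1+|B_j|\le V$, so both terms have modulus at most $|z_1\Xi||B_k|V^{J-1}$. They agree unless $b_k|\omega|U>\Omega$. In that case
\[
|B_k|\le\Omega^{-J}(b_k|\omega|U)^{J+1}e^{-\kappa\omega^2b_k^2/2}\le\Omega^{-J}(J+1)^{(J+1)/2}V^{J+1}.
\]
Also $|z_1\Xi|\le2V^2\min\{1,|\omega|^{-1}\}$ and $\E V^{4J+4}\le(CJ)^{2J+2}$. So for large $N$,
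\[
\Big(\E\int|T_k-\tilde T_k|^2d\omega\Big)^{1/2}\le J^{-3J}(CJ)^{3(J+1)/2}\le e^{-J}.
\]

{\bf Sampling.} Each $F_a$ is now within squared distance $C\theta e^{-0.7N}$ of a mixture of atoms of total variation at most $W=\exp(CN\log^2N)$. The same holds for $L_0$ and $G_0$, with squared distance $C\theta^3e^{-0.7N}\le\eta^2/4$. Atoms have norm at most one. Sampling $p$ of them independently from the mixture adds mean squared error at most $W^2/p$ (Maurey's argument \cite{pisier}). Take $p=\lceil4W^2/\eta^2\rceil$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}}

By Lemma~\ref{lem:atoms}, choose linearly independent atoms with $\|L_0+\sum_{k=1}^p\gamma_k\psi_k\|\le\eta$ and $p\le\exp(CN\log^2N)$. Add two inputs $\xi,\xi'$, and let $d=O(N^2)$ be the resulting dimension. Define two further atoms and coefficients:
\[
\psi_0=\xi\,\I\{t>0\},\quad\gamma_0=3\eta,\qquad\psi_*=\xi'\,\I\{t>0\},\quad\gamma_*=10\eta.
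\]

{\bf The network.} A \emph{bundle} of size $B$ for $\gamma\,x_j\I\{v^Tx>0\}$ consists of $B$ neurons of the form $\lambda v+(\text{small weight})\,e_j$. Their small weights are $\beta,\dots,\beta,\gamma-(B-1)\beta$. These sum to $\gamma$, while every nonempty proper subset has a sum of modulus at least $\beta-|\gamma|$. The network consists of
\begin{itemize}
\item the main neuron;
\item a bundle of size $d+1$ for each $\gamma_k\psi_k$, $0\le k\le p$;
\item a bundle of size $B_*=(p+1)(d+1)+1$ for $\gamma_*\psi_*$;
\item the neurons $\sigma(\lambda_+\xi)$ and $\sigma(-\lambda_-\xi)$, with $\lambda_\pm\ge\lambda$.
\end{itemize}
We choose $\beta$ large, and then $\lambda$ large. Terms $o(1)$ refer to $\lambda\to\infty$. Let $s$ be $B_*$ plus the number of zero weights.

Let $S'$ contain the zero weights, the small weights of bundles $0,\dots,p$, and the $z_1$-weight of $w_0$. Let $S''$ contain the zero weights and the small weights of bundle $*$. Both have size $s$. Since atoms have norm $1/\sqrt2$, we have $Q(S')\le(4\eta)^2$ and $D(S'')\le(8\eta)^2$.

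{\bf The minimizers.} Let $S^*$ minimize $Q$, so that its linearized error satisfies $\|L\|\le4\eta$. It prunes no nonzero weight of order $\lambda$ or $\lambda_\pm$, since this would make $M$ tend to infinity, contrary to Lemma~\ref{lem:basic}(a). Hence
\[
L=\I\{w_0^Tx>0\}\,\delta_0^Tx+\sum_{k\in\{0,\dots,p,*\}}\gamma_k'\psi_k+o(1),
\]
where $\gamma_k'$ is the sum of the weights pruned from bundle $k$. Linear independence bounds each $|\gamma'_k|$ independently of $\beta$. So the small weights of each bundle are pruned entirely or not at all.

Bundle $*$ is not pruned, because $\gamma_*\psi_*$ has norm above $7\eta$ and is orthogonal to the other terms. At least $B_*$ nonzero weights are pruned, and missing one more bundle would leave at most $p(d+1)+d<B_*$. So bundles $0,\dots,p$ are all pruned.

The linearized errors of $S^*$ and $S'$ therefore differ only through the main neuron. This gives $|\delta_0-\theta e_{z_1}|/\sqrt2\le8\eta$, and so $\theta/2\le|\delta_0|\le2\theta$. All $R_i$ are nonnegative, so Lemma~\ref{lem:basic}(c) yields
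\[
\sqrt{D(S^*)}\ge\|R_0\|-4\eta\ge c\,\theta^{3/2}N^{-1/4}.
\]
Thus $D(S^*)/D(S'')\ge ce^{N/2}/\sqrt N\ge e^{N/3}$. Every mask of size $s$ prunes a nonzero weight, and so has $D>0$ by Lemma~\ref{lem:basic}(a).

{\bf The first rule.} The minimizers and their functions $L$ do not depend on $\lambda_\pm\ge\lambda$. Fix one, and write $L=\gamma_0\psi_0+L'+o(1)$ with $L'$ independent of $\xi$. Orthogonality and $Q(S^*)\le Q(S')$ give $\|L'\|\le\eta+o(1)$. Now
\[
\hat w^TI_w(w-\hat w)=\Big\langle\sum_i\I\{w_i^Tx>0\}\hat w_i^Tx,\ L\Big\rangle
\]
is an affine function of $(\lambda_+,\lambda_-)$, with coefficients
\[
\langle\sigma(\pm\xi),L\rangle=\pm\tfrac34\eta+\E L'/\sqrt{2\pi}+o(1).
\]
These have opposite signs, so the function vanishes for some $\lambda_\pm\ge\lambda$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:any}}

Approximate $-G_0$ by Lemma~\ref{lem:atoms}, and add to the main neuron one large neuron for each atom. Let $S'$ consist of their small weights and the $z_1$-weight of $w_0$. Then $D(S')\le4\eta^2$ for large $\lambda$. Exchange $z_1$ and $z_2$, and use new neurons, to get a disjoint mask $S''$ with $D(S'')\le4\eta^2$.

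The error $G$ of $S'\cup S''$ is the sum of the errors of $S'$ and $S''$, plus
\[
\sigma(Y+\theta z_1)+\sigma(Y+\theta z_2)-\sigma(Y+\theta z_1+\theta z_2)-\sigma(Y).
\]
This term equals $Y$ when $z_1,z_2\ge2$ and $-2\theta\le Y\le-\theta$, an event of probability at least $c\theta/\sqrt N$. Hence $D(S'\cup S'')\ge c\theta^3/\sqrt N$.

A positive semidefinite form satisfies $q(\delta'+\delta'')\le2q(\delta')+2q(\delta'')$. The hypothesis thus gives $D(S'\cup S'')\le16\Gamma\eta^2$, and $\Gamma\ge e^{N/3}$ follows. \hfill$\square$

\section{Proof of Theorem~\ref{thm:upper}: dependence on the dimension}\label{app:dim}

Adding unused inputs, we may assume that $d$ exceeds a large absolute constant. We work with the even functions
\begin{align*}
L^e(x)&=L(x)+L(-x)=\textstyle\sum_i\sgn(w_i^Tx)\,\delta_i^Tx,\\
G^e(x)&=G(x)+G(-x)=\textstyle\sum_i(|w_i^Tx|-|\hat w_i^Tx|),
\end{align*}
whose norms are at most $2\|L\|$ and $2\|G\|$.

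Let $\mu$ be a finite positive measure on pairs $z=(u,j)$, with $u\in S^{d-1}$ and $u_j\ne0$, that is invariant under $u\mapsto-u$. For such a pair, $u_j$ denotes a coordinate of $u$. Put
\begin{gather*}
F_\mu(x)=\int\sgn(u_j)\,x_j\sgn(u^Tx)\,d\mu,\qquad dm=|u_j|\,d\mu,\\
\Delta(z,z')=|u-u'|+|u_j|+|u'_{j'}|,\qquad\mathcal E=\iint\frac{dm(z)\,dm(z')}{\Delta(z,z')}.
\end{gather*}
The energy $\mathcal E$ is finite, because $|u_ju'_{j'}|\le\Delta$. The total mass of $m$ is $|m|=\sqrt{\pi/2}\,\E F_\mu\le2\|F_\mu\|$.

\begin{lemma}\label{lem:energy}
$\mathcal E\le d^{C\sqrt d}\,\|F_\mu\|^2$.
\end{lemma}

The lemma implies the bound we want. We have $L^e=F_\mu$ if, for each $(i,j)\in S$, $\mu$ splits the mass $|w_{ij}|$ equally between $(\pm w_i/|w_i|,j)$. We have $G^e=F_\mu$ if we instead use the direction of $\hat w_i+a\delta_i$, and average over $a\in(0,1)$.

In both cases neuron $i$ has $m$-mass at least $m_i/4$. This mass lies on pairs $(u,j)$ with $|u_j|\le\theta_i$ and $\dist(u,w_i/|w_i|)\le2\theta_i$. By symmetry and Lemma~\ref{lem:basic}(b), $\|R\|^2\le C\mathcal E$. Hence $\|R\|\le d^{C\sqrt d}\min\{\|L\|,\|G\|\}$. The rest of this appendix proves Lemma~\ref{lem:energy}.

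\subsection{Testing at all scales}

For a $C^1$ map $\Phi$ from $\R^d$ to a Hilbert space, define
\[
\Lambda\Phi=\int\Big[\frac{\partial_j\Phi(u)}{u_j}+\Phi(u)-\sum_lu_l\,\partial_l\Phi(u)\Big]dm.
\]
This equals $\int\sgn(u_j)\,\partial_j\tilde\Phi(u)\,d\mu$, where $\tilde\Phi(w)=|w|\Phi(w/|w|)$. So it depends only on the restriction of $\Phi$ to the sphere.

Let $k=10(d+3)$ and $E(v)=\sum_{p=0}^kv^p/p!$. For $f:\R^r\to\R$, put
\[
\|f\|_*^2=(2\pi)^{-3r/2}\int|\hat f(\xi)|^2\prod_{j=1}^rE(\xi_j^2/2)\,d\xi.
\]
For Hilbert-valued $\Phi$, put $\|\Phi\|_*=\sup_{\|h\|=1}\|\langle h,\Phi\rangle\|_*$. We claim that
\begin{equation}\label{eq:test}
\int_0^1\ell^2\,\|\Lambda\Phi(\cdot/\ell)\|^2\,d\ell\le C\,\|\Phi\|_*^2\,\|F_\mu\|^2.
\end{equation}

We use Hermite expansions, as in \cite{glm,gao}. The coefficients $\alpha_p$ of $|t|$ in the orthonormal Hermite basis satisfy $\alpha_0^2=2/\pi$ and, for even $p\ge2$,
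\[
\alpha_p^2=\frac2\pi\,\frac{((p-3)!!)^2}{p!}\ge cp^{-5/2}.
\]
The degree-$p$ component of $|w^Tx|$ corresponds isometrically to the tensor $\alpha_p|w|(w/|w|)^{\otimes p}$. Differentiating in $w$ gives $\|F_\mu\|^2=\sum_p\alpha_p^2\|\Lambda(u^{\otimes p})\|^2$. For odd $p$, $\Lambda(u^{\otimes p})=0$ by symmetry.

Write $\hat\Lambda(\xi)=\Lambda(e^{i\xi^Tu})$. On the sphere $e^{-t|u-u'|^2/2}=e^{-t}e^{tu^Tu'}$, so
\[
\int|\hat\Lambda(\xi)|^2\,\frac{e^{-|\xi|^2/2t}}{(2\pi t)^{d/2}}\,d\xi=\sum_p\frac{e^{-t}t^p}{p!}\,\|\Lambda(u^{\otimes p})\|^2.
\]
Since $\int_1^\infty t^{p-5/2}e^{-t}dt\le C\,p!\,(p+1)^{-5/2}$, we obtain
\begin{equation}\label{eq:gauss}
\int_1^\infty t^{-5/2}\int|\hat\Lambda(\xi)|^2\,\frac{e^{-|\xi|^2/2t}}{(2\pi t)^{d/2}}\,d\xi\,dt\le C\|F_\mu\|^2.
\end{equation}

This remains true with $1/E(|\xi|^2/2t)$ in place of the exponential. To see this, let $a=(d+3)/2=k/20$ and substitute $v=|\xi|^2/2t$. It suffices to show that, for all $V>0$,
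\[
\int_0^V\frac{v^{a-1}}{E(v)}\,dv\le C\int_0^Vv^{a-1}e^{-v}\,dv.
\]
For $v\le k/2$, Markov's inequality for the Poisson law gives $E(v)\ge e^v/2$. By Stirling's formula, the range $v>k/2$ contributes at most
\[
k!\,(k/2)^{a-k}\le ek\,(0.03a)^a\le C\int_0^\infty v^{a-1}e^{-v}dv\le2C\int_0^{k/2}v^{a-1}e^{-v}dv.
\]

Finally, $\prod_jE(\xi_j^2/2)\ge E(|\xi|^2/2)$. So Fourier inversion and Cauchy--Schwarz give, for $t=\ell^{-2}$,
\[
\|\Lambda\Phi(\cdot/\ell)\|^2\le\|\Phi\|_*^2\int\frac{|\hat\Lambda(\xi)|^2\,d\xi}{(2\pi t)^{d/2}E(|\xi|^2/2t)}.
\]
Since $t^{-5/2}|dt|=2\ell^2|d\ell|$, the modified form of \eqref{eq:gauss} proves \eqref{eq:test}.

\subsection{The test function}

We need three facts about $\|\cdot\|_*$.
\begin{itemize}
\item It is an operator norm between Hilbert spaces, so $\|\bigotimes_j\varphi_j(y_j)\|_*=\prod_j\|\varphi_j\|_*$.
\item Let $\gamma(y)=e^{-y^2/2}(y^p/\sqrt{p!})_{p\ge0}$, so that $\langle\gamma(y),\gamma(y')\rangle=e^{-(y-y')^2/2}$. With $\exp$ in place of $E$, our norm is the reproducing kernel norm of this kernel. Hence $\|\gamma\|_*\le1$ and $\|e^{-y^2/2}\|_*\le1$.
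\item In one variable, $\|f\|_*^2=(2\pi)^{-1/2}\sum_{p\le k}\int|f^{(p)}|^2/(2^pp!)$. So functions with disjoint supports are orthogonal. Leibniz's rule gives $\|\chi f\|_*\le[\chi]\,\|f\|_*$, where
\[
[\chi]=\sum_{p\le k}k^{p/2}\|\chi^{(p)}\|_\infty/p!
\]
is a submultiplicative norm.
\end{itemize}

Set $K=d^6$, $N=\lceil\sqrt d\rceil$ and $\rho=K^{-4/N}$. Since $d$ is large, $\rho\ge1/2$. Let $\chi_r$ be even and nondecreasing in $|y|$, equal to $0$ for $|y|\le r$ and to $1$ for $|y|\ge2r$. Convolving a step with $k+1$ boxes, we can arrange $\|\chi_r^{(p)}\|_\infty\le(Ck/r)^p$ for $p\le k$. Then $[\chi_r]$ and $[1-\chi_r]$ are at most $1+1/d$ for $r\ge K/2$. Define, for $y\in\R$,
\begin{align*}
b(y)&=1-\tfrac1d+\tfrac1d\,e^{-y^2/2k},\\
\varphi(y)&=\Big(b(y)\cos\big(\tfrac\pi2\chi_K(y)\big),\ \ \rho\sin\big(\tfrac\pi2\chi_K(y)\big)\,\gamma(y)\Big),\\
q(y)&=e^{-y^2/2}\big(1-\chi_{K/2}(y)\big)+\chi_{2K}(y).
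\end{align*}
For $y\in\R^d$, let $\Theta(y)$ be the probability that at most $N$ of $d$ independent events, with probabilities $1-q(y_j)$, occur. Put
\[
\Psi(y)=\bigotimes_{j=1}^d\varphi(y_j),\qquad\omega(y)=\|\Psi(y)\|,\qquad\Phi=\Theta\Psi.
\]

{\bf The norm of $\Phi$.} Writing $e^{-y^2/2k}$ as a Gaussian characteristic function gives $[e^{-y^2/2k}]\le4$. So $[b]\le1+3/d$. The two components of
\[
q\varphi=\big(b\,(1-\chi_{K/2})\,e^{-y^2/2},\ \rho\chi_{2K}\gamma\big)
\]
have disjoint supports, and therefore $\|q\varphi\|_*\le1+C/d$.

The sine and cosine factors have $[\,\cdot\,]\le C$, by their power series. The first component of $\varphi$ is supported in $[-2K,2K]$. Hence $\|\varphi\|_*$ and $\|(1-q)\varphi\|_*$ are at most $C\sqrt K$.

Now $\Phi$ is the sum, over sets of at most $N$ coordinates, of the tensor product with $(1-q)\varphi$ on the set and $q\varphi$ elsewhere. Thus
\begin{equation}\label{eq:norm}
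\|\Phi\|_*\le d^{C\sqrt d}.
\end{equation}

{\bf Pointwise properties.} We have $1/4\le\|\varphi(y)\|\le1$ and $\|\varphi'(y)\|\le C$. The following four properties hold.
\begin{enumerate}
\item[(P1)] $c\,\rho^{\#\{j:|y_j|>K\}}\le\omega(y)\le\rho^{\#\{j:|y_j|\ge2K\}}$.

This follows from $1-1/d\le b\le1$.

\item[(P2)] $\langle\Psi(y),\Psi(y')\rangle\ge0$ always, and it is at least $\omega(y)\omega(y')/2$ if $|y-y'|\le1/d$.

Indeed $\varphi/\|\varphi\|$ is $C$-Lipschitz, so the $j$th normalized factor is at least $1-C(y_j-y_j')^2$.

\item[(P3)] If $0<|y_j|\le K$, then $-\partial_j\Phi(y)/y_j$ is a nonnegative multiple of $\Psi(y)$. If $|y_j|\le1$, the multiplier is at least $c\,\Theta(y)/d^2$.

In this range $\partial_j\Phi=\big(\partial_j\Theta+\Theta\,b'(y_j)/b(y_j)\big)\Psi$. Both $q$ and $b$ are nonincreasing in $|y_j|$ there, and $\Theta$ is nondecreasing in $q(y_j)$. Also $-b'(y_j)/y_j\ge c/(dk)$ for $|y_j|\le1$.

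\item[(P4)] $|\langle\partial_j\Phi(y),\partial_{j'}\Phi(y')\rangle|\le C\,\omega(y)\omega(y')\min\{1,K/|y-y'|_\infty\}$.

We have $|\partial_j\Theta|\le C$, and a derivative of $\Psi$ changes only one tensor factor. This gives the bound without the minimum. If $r=|y_l-y'_l|>4K$, then the first components contribute nothing to the $l$th factor. That factor is then at most $Cr^2e^{-r^2/2}$ in modulus.
\end{enumerate}

\subsection{Proof of Lemma~\ref{lem:energy}}

For a pair $(z,z')$, let $\nu$ count those of the $2d$ entries of $u$ and $u'$ that have modulus at least $2\Delta$. We first bound the weighted energy
\[
\mathcal E'=\iint\frac{\rho^\nu}{\Delta}\,dm\,dm.
\]
For $0<\ell\le1$ write $\Lambda\Phi(\cdot/\ell)=P_\ell+U_\ell+V_\ell$, where
\[
P_\ell=\int_{|u_j|\le K\ell}\frac{(\partial_j\Phi)(u/\ell)}{\ell\,u_j}\,dm,\qquad U_\ell=\int_{|u_j|>K\ell}\frac{(\partial_j\Phi)(u/\ell)}{\ell\,u_j}\,dm.
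\]
The remaining term satisfies $\|V_\ell\|\le C\sqrt d\,|m|/\ell$, by (P4).

{\bf The large coordinates.} Expand $\|U_\ell\|^2$ as a double integral. For a given pair, let $s\le s'$ be the numbers $|u_j|,|u'_{j'}|$. Only scales $\ell<s/K$ contribute, and for these (P1) gives $\omega(u/\ell)\omega(u'/\ell)\le\rho^\nu$. By (P4), the pair contributes to $\int_0^1\ell^2\|U_\ell\|^2d\ell$ at most
\[
\frac{C\rho^\nu}{ss'}\cdot\frac sK\cdot\min\Big\{1,\frac{s\sqrt d}{|u-u'|}\Big\}\le\frac{C\sqrt d}K\cdot\frac{\rho^\nu}\Delta.
\]
Hence
\begin{equation}\label{eq:U}
\int_0^1\ell^2\|U_\ell\|^2\,d\ell\le\frac{C\sqrt d}{K}\,\mathcal E'.
\end{equation}

{\bf The small coordinates.} Define
\[
I(z,z')=\int_{d\Delta}^\infty(\Theta\omega)(u/\ell)\,(\Theta\omega)(u'/\ell)\,\frac{d\ell}{\ell^2},
\]
where the lower limit is $d$ times $\Delta$. By (P2) and (P3), every pair contributes nonnegatively to $\|P_\ell\|^2$. Keep only the pairs with $\Delta\le\ell/d$. Since the scales $\ell>1$ contribute at most $1$ to $I$, we get
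\begin{equation}\label{eq:P}
\iint I\,dm\,dm\le Cd^4\int_0^1\ell^2\|P_\ell\|^2\,d\ell+|m|^2.
\end{equation}

{\bf Skipping crowded scales.} Fix a pair, and let $\ell_i=d\,\Delta K^{2i}$ for $i\ge0$. The windows $[\ell_i/\sqrt d,\ \ell_{i+1}/\sqrt d)$ are disjoint and lie above $2\Delta$. Let $i$ index the first window that contains at most $N/2$ of the $2d$ moduli. Take $\ell\in[\ell_i,2\ell_i]$.

After division by $\ell$, entries below this window have $1-q\le1/(2d)$. Entries above it have modulus at least $4K$, and so have $q=1$. The expected number of events in the definition of $\Theta$ is therefore at most $(N+1)/2$. By Markov's inequality, $\Theta(u/\ell)$ and $\Theta(u'/\ell)$ are at least $1/2$.

The earlier windows contain at least $iN/2$ entries. These are counted by $\nu$ and are smaller than $\ell$. So at most $\nu-iN/2$ entries exceed $K\ell$, and (P1) gives
\[
\omega(u/\ell)\,\omega(u'/\ell)\ge c\,\rho^{\nu-iN/2}=c\,\rho^\nu K^{2i}.
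\]
Integrating over $[\ell_i,2\ell_i]$ gives $I\ge c\,d^{-1}\rho^\nu/\Delta$.

{\bf Conclusion.} Combine this with \eqref{eq:P}, \eqref{eq:test}, \eqref{eq:U} and the bound on $V_\ell$:
\[
\mathcal E'\le Cd^5\Big[(\|\Phi\|_*^2+d)\,\|F_\mu\|^2+\frac{\sqrt d}{K}\,\mathcal E'\Big].
\]
Since $K=d^6$, $d$ is large and $\mathcal E'$ is finite, the last term can be absorbed on the left. By \eqref{eq:norm}, $\mathcal E'\le d^{C\sqrt d}\|F_\mu\|^2$. Finally, $\mathcal E\le\rho^{-2d}\mathcal E'\le d^{48\sqrt d}\mathcal E'$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:upper}: dependence on the width}\label{app:width}

By Lemma~\ref{lem:basic}(b), $\|R\|\le C\sum_i|w_i|\theta_i^{3/2}$. It suffices to prove, for an arbitrary neuron numbered $1$, with $\theta=\theta_1$, that
\begin{equation}\label{eq:one}
|w_1|\,\theta^{3/2}\le(2n)^C\min\{\|L\|,\|G\|\}.
\end{equation}
We again use $L^e$ and $G^e$. They do not change when a neuron is replaced by its negative.

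\begin{lemma}\label{lem:iso}
Let $F(x)=\sum_{k=1}^r\sgn(v_k^Tx)\,g_k^Tx$, with unit vectors $v_k$ and arbitrary $g_k\in\R^d$. Let $e$ be a unit vector, $0<\eta\le\beta\le1/2$, and $H\subseteq[r]$. Suppose that $|v_k-e|\le\beta$ for all $k\in H$, and that $\dist(v_k,v_l)\ge\eta$ whenever $k\in H$ and $l\notin H$. Then $g_H=\sum_{k\in H}g_k$ satisfies, for every unit vector $v$,
\[
|v^Tg_H|\le(2r)^C\eta^{-3/2}\,(\beta+|v^Te|)\,\|F\|.
\]
\end{lemma}

{\bf The bound by $\|L\|$.} Let $\beta=\theta/(2\sqrt n)$ and $\eta=\beta/n$. Among the $n$ shells $p\eta<\dist(\cdot,u_1)\le(p+1)\eta$, $0\le p<n$, one contains no $u_k$. Let $H$ be the set of neurons that it encloses. Choose their signs so that $|u_k-u_1|\le\beta$.

Consider the coordinates in which some $u_k$, $k\in H$, has sign opposite to $u_1$. They carry at most $n\beta^2=\theta^2/4$ of $|u_1|^2$. Let $v$ be the normalized restriction of $u_1$ to the other coordinates of $S_1$. Then $\theta/2\le v^Tu_1\le\theta$, $v^T\delta_1\ge|w_1|\theta/2$, and $v^T\delta_k\ge0$ for all $k\in H$. Lemma~\ref{lem:iso}, with $F=L^e$ and $e=u_1$, gives $|w_1|\theta\le(2n)^C\theta^{-1/2}\|L\|$.

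{\bf The bound by $\|G\|$.} Let $\epsilon=n^{-3/2}/100$. If $\theta>\epsilon$, then $|w_1|\theta^{3/2}\le M/\sqrt\epsilon$, and Lemma~\ref{lem:basic}(a) suffices. Otherwise delete from $G^e$ all neurons with $\theta_k>\epsilon$. The remaining function $F$ has
\[
\|F\|\le2\|G\|+M/\epsilon\le(2n)^C\|G\|.
\]
It has the form required by Lemma~\ref{lem:iso}, with the two terms $(u_k,w_k)$ and $(\hat u_k,-\hat w_k)$ for each neuron. Here $\hat u_k=\hat w_k/|\hat w_k|$ is within $2\epsilon$ of $u_k$.

As before, there is a shell around $u_1$ of width $5\epsilon$ and inner radius at most $5n\epsilon$ that contains no $u_k$. Call the enclosed neurons \emph{near}, and choose their signs so that $|u_k-u_1|\le5n\epsilon$. Both directions of a near neuron are at distance at least $\epsilon$ from both directions of any neuron that is not near.

For near $k$, the restriction of $u_1$ to $S_k$ has norm at most $6n\epsilon$. Its restriction to the union of these sets has norm at most $0.06$. Let $e$ be the normalized restriction of $u_1$ to the complement of this union. All near directions are within $1/2$ of $e$, and
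\[
e^Tw_k=e^T\hat w_k\ge|w_k|/2\qquad\text{for near }k.
\]

Consider $\phi(u)=|u_{S_1}|/e^Tu$, where $u_{S_1}$ is the restriction of $u$ to $S_1$. It is $C$-Lipschitz on unit vectors within $1/2$ of $e$. By the last display, $\phi(\hat u_k)\le\phi(u_k)$ for near $k$. Also $\phi(\hat u_1)=0$ and $\phi(u_1)\ge\theta$. So the values of $\phi$ at the near directions leave a gap of length at least $\theta/(2n)$ inside $[0,\phi(u_1)]$.

Let $H$ consist of the near terms above this gap. It satisfies the hypotheses of Lemma~\ref{lem:iso} with $\eta=c\theta/n$ and $\beta=1/2$. If $H$ contains the term of $\hat u_k$, it also contains the term of $u_k$. It contains the term of $u_1$ but not that of $\hat u_1$. Hence $e^Tg_H\ge|w_1|/2$, and the lemma with $v=e$ completes the proof of \eqref{eq:one}. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:iso}}

Let $x(\tau)=x'+\tau e$, with $x'$ standard Gaussian in $e^\perp$. For $k\in H$, the $k$th sign changes from negative to positive at $\tau_k=-v_k^Tx'/v_k^Te$. This is a centered Gaussian with standard deviation at most $2\beta$. For $l\notin H$,
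\[
v_l^Tx(\tau_k)=\Big(v_l-\frac{v_l^Te}{v_k^Te}\,v_k\Big)^Tx'.
\]
The vector in brackets lies in $e^\perp$ and has norm at least $\eta/\sqrt2$.

Let $\epsilon_0=\eta/(20r^2)$ and $T=C\sqrt{\log2r}$, and let $g_H^\perp$ be the projection of $g_H$ onto $e^\perp$. Each of the following fails with probability at most $0.1$:
\begin{enumerate}
\item $|v_l^Tx(\tau_k)|>\epsilon_0$ for all $k\in H$ and $l\notin H$;
\item $|\tau_k|\le\beta T$ for all $k\in H$;
\item $\E_{\tau\sim\mathcal N(0,1)}F(x(\tau))^2\le10\|F\|^2$;
\item $|g_H^Tx'|\ge|g_H^\perp|/10$.
\end{enumerate}
Fix $x'$ satisfying all four, and let $U=\bigcup_{k\in H}[\tau_k-\epsilon_0,\tau_k+\epsilon_0]$. The Gaussian density is at least $(2r)^{-C}$ on $U$, so $\int_UF(x(\tau))^2d\tau\le(2r)^C\|F\|^2$. No sign with index outside $H$ changes within a component of $U$.

Each component of $U$ begins and ends with an interval of length $\epsilon_0$ on whose interior $F(x(\tau))$ is affine. By the $L^2$ bound, each of these affine functions has slope at most $(2r)^C\eta^{-3/2}\|F\|$ in modulus. Its value at $\tau=0$ is at most $(2r)^C\beta\eta^{-3/2}\|F\|$ in modulus.

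Subtract the first affine function from the last, and sum over the components. The result is exactly $2g_H^Tx'+2\tau\,g_H^Te$. Therefore
\[
|g_H^Te|\le(2r)^C\eta^{-3/2}\|F\|,\qquad|g_H^\perp|\le(2r)^C\beta\,\eta^{-3/2}\|F\|,
\]
which proves the lemma. \hfill$\square$

\end{document}
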